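# False clusters in large-scale multiple testing under dependence

Claude

*Autonomous unpublished manuscript*

**Summary.** In a two-state hidden Markov model, the rejections of the local index of significance (LIS) procedure come in runs, which are read as discovered clusters. The paper asks how many of these runs contain no non-null case. We fix the observation densities, subject to mild conditions, and let the number of hypotheses tend to infinity. We then let the transition probabilities $a$ (null to non-null) and $b$ (non-null to null) tend to 0, with $a=O(b)$ and $\tau=b\log(1/a)/K_1$ bounded, where $K_1$ is a Kullback–Leibler divergence. At a fixed false discovery rate $\alpha$ below the null proportion, the fraction of false runs is shown to be $\alpha(1+\tau)/(\alpha+\tau)+o(1)$. It tends to 1 exactly when the power does. For vanishing $\alpha$ there is a phase transition. We also find the smallest marginal false non-discovery rate of any rule that controls the marginal false discovery rates of both hypotheses and runs at fixed levels. It is asymptotic to $(a/b)\{1-(1+\tau)e^{-\tau}\}$, and a simple step-up procedure attains it. When $a$ and $b$ have the same order, every valid rule that is as efficient as LIS must report almost only false runs.

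*Keywords*: Cluster inference; False discovery rate; Hidden Markov models; Local index of significance; Phase transition; Renewal theory

## 1. Introduction

When hypotheses are ordered in time or along a chromosome, the non-null cases tend to occur in stretches, and the stretches are what an investigator reports. Sun and Cai (2009) modelled this situation by a hidden Markov model (HMM). They ranked the hypotheses by their posterior null probabilities, called the local index of significance (LIS). Their procedure controls the false discovery rate FDR (Benjamini and Hochberg, 1995) and is optimal in terms of the marginal false non-discovery rate. They stressed that it finds non-null cases in groups and gains from strong dependence. In their influenza study, runs of consecutive rejections were reported as epidemics.

This paper asks whether such runs are real. Call a maximal interval of non-null cases a *cluster*, and a maximal interval of rejections a *run*. A run is *false* if it contains no non-null case and *true* otherwise. The outcomes are summarized in Table 1.

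**Table 1.** Classification of hypotheses and runs

| | *Hypotheses not rejected* | *Hypotheses rejected* | *Runs* |
|---|---|---|---|
| Null (false run) | $N_{00}$ | $N_{10}$ | $J_0$ |
| Non-null (true run) | $N_{01}$ | $N_{11}$ | $J_1$ |
| Total | $m-R$ | $R$ | $J$ |

With $0/0=0$, put $\mathrm{FDR}=E(N_{10}/R)$, $\mathrm{mFDR}=E(N_{10})/E(R)$ and $\mathrm{mFNR}=E(N_{01})/E(m-R)$. The *power* is $E(N_{11})/E(N_{01}+N_{11})$. The *run false discovery rate* is $\mathrm{RFDR}=E(J_0/J)$, and its marginal version is $\mathrm{mRFDR}=E(J_0)/E(J)$.

It is known that control of FDR need not carry over to clusters; see Chumbley and Friston (2009) and Siegmund *et al.* (2011). Procedures for clusters, peaks or regions were given by Perone Pacifico *et al.* (2004), Benjamini and Heller (2007), Schwartzman *et al.* (2011), Sun *et al.* (2015) and Spector and Janson (2022). It is also known that clear discoveries can pay for very weak ones (Finner and Roters, 2001; Soloff *et al.*, 2024).

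Later work on testing in an HMM has treated weak signals (Chi, 2011), nonparametric densities (Abraham *et al.*, 2022), post hoc bounds (Perrot-Dockès *et al.*, 2021) and misspecification (Zhao and Sun, 2023). For slowly switching chains, Khasminskii and Zeitouni (1996) found the filtering error, Bernardin *et al.* (2022) studied spikes of the filter and their removal by smoothing, and Kaddouri and Ndaoud (2026) obtained rates for the Hamming risk in the Gaussian case. To our knowledge, neither the run false discovery rate of LIS nor the efficiency that must be given up to control it has been determined.

We determine both for fixed observation densities and slowly switching chains, in the range where the power does not vanish. The answers involve the ratio $\tau$ of the shortest detectable cluster length to the mean cluster length. Table 2 gives the limits for LIS. As the clusters become easier to find, the list of reported clusters becomes less reliable.

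**Table 2.** Limiting behaviour of the LIS procedure at $\alpha=0.1$ (corollary 1)

| $\tau$ | 2 | 1 | 0.5 | 0.1 | 0.01 | 0 |
|---|---|---|---|---|---|---|
| Power | 0.406 | 0.736 | 0.910 | 0.995 | 1.000 | 1 |
| RFDR | 0.143 | 0.182 | 0.250 | 0.550 | 0.918 | 1 |

The cause lies in the optimality criterion. We prove a sharp lower bound on the mFNR of an arbitrary valid rule in terms of the *number of runs* that it reports. Suppose that the non-null proportion is fixed and the mean cluster length $\ell$ grows. Then LIS has an mFNR of order $\ell^{-2}$, and any valid rule with an mFNR of this order has only a fraction $O(1/\ell)$ of true runs. Controlling mRFDR raises the optimal mFNR to order $\ell^{-2}\log^2\ell$. We find the constant and a procedure that attains it.

The paper is organized as follows. Section 2 derives the run false discovery rate of LIS. Section 3 gives the lower bounds. Section 4 proposes oracle and data-driven procedures, and Section 5 discusses the scope of the results. The proofs are in Appendices A and B.

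## 2. Runs of rejections in a hidden Markov model

### 2.1. Model and assumptions

Let $(\theta_i)$ be a stationary Markov chain on $\{0,1\}$, where $\theta_i=1$ marks a non-null case. Put
$$a=P(\theta_{i+1}=1\mid\theta_i=0),\qquad b=P(\theta_{i+1}=0\mid\theta_i=1),$$
with $a,b>0$ and $a+b<1$. The stationary probabilities are $\pi_0=b/(a+b)$ and $\pi_1=a/(a+b)$, and the mean cluster length is $\ell=1/b$. Given the states, the observations $X_i$ are independent with densities $f_{\theta_i}$. Write $L_i=f_1(X_i)/f_0(X_i)$, $\xi_i=\log L_i$ and
$$K_0=\int f_0\log(f_0/f_1),\qquad K_1=\int f_1\log(f_1/f_0).$$

Let $\mathrm{LIS}_i=P(\theta_i=0\mid X_1,\ldots,X_m)$. Let $\mathcal R_k$ be the set of indices of the $k$ smallest values, with ties broken by index. The oracle LIS procedure rejects $\mathcal R_k$ for the largest $k\geq0$ such that
$$\sum_{i\in\mathcal R_k}\mathrm{LIS}_i\leq\alpha k.\tag{1}$$
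The data-driven procedure uses values $\widehat{\mathrm{LIS}}_i$ computed from estimates $\hat a$, $\hat b$ and $\hat\xi_i$.

We consider a sequence of models under the following assumptions.

*Assumption 1.* The densities $f_0$ and $f_1$ are fixed, and $K_0,K_1<\infty$. The law of $\xi_i$ has no atoms and is unbounded above.

*Assumption 2.* $a\to0$, $b\to0$, $a=O(b)$ and $b\log(1/a)=O(1)$.

*Assumption 3.* The level $\alpha$, which may vary with the model, satisfies $0<\alpha\leq\pi_0-\eta_0$ for a constant $\eta_0>0$.

*Assumption 4* (for data-driven procedures only). In each model, $\hat a\to a$, $\hat b\to b$ and $m^{-1}\sum_{i\leq m}\min(1,|\hat\xi_i-\xi_i|)\to0$ in probability as $m\to\infty$.

Assumption 1 holds if $f_0$ is standard normal and $f_1\neq f_0$ is a finite mixture of normal densities with unit variance. Assumption 2 covers both a fixed and a vanishing non-null proportion. Assumption 3 excludes levels at which everything can be rejected. Assumption 4 holds if the transition probabilities are estimated consistently and $\log(f_1/f_0)$ is continuous in a consistently estimated Euclidean parameter.

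Throughout, we let $m\to\infty$ in each model first. Limits and order symbols that do not mention $m$ refer to the sequence of models. We write $u\asymp v$ if $u/v$ is bounded away from 0 and $\infty$.

### 2.2. The run false discovery rate of LIS

Define
$$d=\frac{\log(1/a)}{K_1},\qquad p=\frac{2\log(1/b)}{K_0},\qquad\tau=\frac d\ell,\qquad\nu=\frac1d\left\{\frac{\alpha}{1-\alpha}(\ell+d)-p\right\}_+.\tag{2}$$

**Theorem 1.** Suppose that assumptions 1–3 hold. In each model, the ratio $J_0/J$ of the oracle LIS procedure converges in probability to a constant $\rho$ as $m\to\infty$, and RFDR and mRFDR converge to $\rho$. Under assumption 4 the data-driven procedure has the same limits. Along the sequence of models,
$$\rho=\frac{\nu}{1+\nu}+o(1).$$

The formula has the following informal reading. A cluster is detected if it is longer than about $d$, so a detected cluster has mean length $\ell+d$. It earns an allowance of $\alpha(\ell+d)/(1-\alpha)$ false rejections. The procedure first spends this on extending the two ends of the cluster, but the ends absorb only $p$ sites. The remainder goes into separate false runs of length about $d$. There are $\nu$ of these for each true run.

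**Corollary 1.** Suppose that the assumptions of theorem 1 hold.

(a) If $\alpha$ is fixed, the limiting power of LIS is $(1+\tau)e^{-\tau}+o(1)$ and
$$\rho=\frac{\alpha(1+\tau)}{\alpha+\tau}+o(1).$$
In particular, $\rho\to1$ if $a\asymp b$.

(b) If $a\asymp b$ and $\alpha\ell/\log\ell\to\gamma\in[0,\infty)$, then
$$\rho\to\frac{K_1(\gamma-2/K_0)_+}{1+K_1(\gamma-2/K_0)_+}.$$

Thus, with a fixed non-null proportion, false runs begin to appear at the level $\alpha=2\log\ell/(K_0\ell)$.

## 3. The cost of controlling false runs

A *rule* is a sequence of decision rules indexed by $m$. It may be randomized and may depend on the true parameters. Call it *$\alpha$-valid* if $\limsup_m\mathrm{mFDR}\leq\alpha$, and *$(\alpha,\beta)$-valid* if also $\limsup_m\mathrm{mRFDR}\leq\beta$. Define
$$\Gamma(s)=1-(1+s)e^{-s},\qquad\Psi(r)=\frac ab\,\Gamma\left\{\frac{b\log(1/r)}{K_1}\right\}.$$
The function $\Gamma(s)/s^2$ is decreasing, with limit $1/2$ at 0. Hence $\Psi(r)\sim ab\log^2(1/r)/(2K_1^2)$ when $b\log(1/r)\to0$.

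The next theorem shows that the number of runs governs the attainable mFNR.

**Theorem 2.** Suppose that assumptions 1–3 hold, and let $a\leq r\to0$.

(a) Every $\alpha$-valid rule with $\limsup_mE(J)/m\leq r$ satisfies
$$\liminf_m\mathrm{mFNR}\geq\{1-o(1)\}\Psi(r).$$
The term $o(1)$ does not depend on the rule, and $m$ may be restricted to any subsequence.

(b) If $r\geq2a$, there is a threshold for LIS whose rule eventually has $\lim_mE(J)/m\leq r$, with $\lim_m\mathrm{mFNR}\sim\Psi(r)$ and $\lim_m\mathrm{mFDR}=O\{r\log(1/r)/\pi_1\}$.

A rule can lower its mRFDR by merging false runs with true runs, or by cutting true runs into pieces. The following bound allows for all such devices.

**Theorem 3.** Suppose that assumptions 1–3 hold and that $\beta\in(0,1)$ is fixed. Every $(\alpha,\beta)$-valid rule satisfies
$$\liminf_m\mathrm{mFNR}\geq\{1-o(1)\}\Psi(a),\qquad\Psi(a)=\frac ab\{1-(1+\tau)e^{-\tau}\}.$$
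Again $m$ may be restricted to any subsequence.

Section 4 shows that the bound is attained for fixed $\alpha$. We first compare it with LIS.

**Corollary 2.** Suppose that assumptions 1–3 hold and that $\alpha$ is fixed.

(a) Let $a\asymp b$. The LIS procedure has $\lim_m\mathrm{mFNR}\asymp\ell^{-2}$, whereas $\Psi(a)\asymp\ell^{-2}\log^2\ell$. For any $\alpha$-valid rule,
$$\limsup_m\mathrm{mFNR}=o(\ell^{-2}\log^2\ell)\quad\text{implies}\quad\liminf_m\mathrm{mRFDR}\to1,$$
$$\limsup_m\mathrm{mFNR}=O(\ell^{-2})\quad\text{implies}\quad\liminf_m\mathrm{mRFDR}\geq1-O(1/\ell).$$

(b) Let $a=o(b)$. The LIS procedure has $\lim_m\mathrm{mFNR}\sim\Psi(\pi_1)$.

In case (b), control of false runs multiplies mFNR by $(\log a/\log\pi_1)^2$ asymptotically if $\tau\to0$. If $\tau$ stays away from 0, then $\log\pi_1\sim\log a$ and there is no cost to first order.

## 4. Oracle and data-driven procedures

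Let $\mathcal C_k$ be the collection of runs of $\mathcal R_k$. We propose to reject $\mathcal R_k$ for the largest $k\geq0$ such that
$$\sum_{i\in\mathcal R_k}\mathrm{LIS}_i\leq\alpha k\qquad\text{and}\qquad\sum_{I\in\mathcal C_k}\min_{i\in I}\mathrm{LIS}_i\leq\beta|\mathcal C_k|.\tag{3}$$
We call this the *run-controlled LIS procedure* RLIS. It needs only the LIS values. The averaging of posterior probabilities follows Newton *et al.* (2004) and Sun and Cai (2009). Simultaneous constraints for hypotheses and for prespecified groups appear in Barber and Ramdas (2017).

**Theorem 4.** For every $m$ and every HMM, the oracle procedure (3) has FDR and mFDR at most $\alpha$, and RFDR and mRFDR at most $\beta$.

**Theorem 5.** Suppose that assumptions 1–3 hold and that $\alpha$ and $\beta\in(0,1)$ are fixed. Then the oracle RLIS procedure satisfies
$$\limsup_m\mathrm{mFNR}\leq\{1+o(1)\}\Psi(a).$$
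Under assumption 4 the same holds for the data-driven version. In all models sufficiently far along the sequence, that version also satisfies the four bounds of theorem 4 in the limit $m\to\infty$.

By theorems 3–5, RLIS is asymptotically optimal among all $(\alpha,\beta)$-valid rules. To first order, the optimal mFNR depends on neither $\alpha$ nor $\beta$, and it depends on the densities only through $K_1$.

## 5. Discussion

The results concern a correctly specified model, so better estimation cannot remove the false runs. They cast no doubt on the epidemics reported by Sun and Cai (2009). That analysis used $\alpha=0.001$ with epidemics lasting 13–28 weeks, so $\alpha\ell$ was far below 1. The concern is with conventional levels and long clusters.

Our limits are iterated. We give no rate at which $m$ must grow with $1/a$, and we have not assessed the approximations numerically. The case $\tau\to\infty$ and densities that vary with the model are not covered. The lower bounds concern marginal rates, as does the oracle optimality result of Sun and Cai. For expectations of ratios, randomizing between rules can change the optimum (Nie and Wu, 2023).

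## Appendix A: Proofs of main results

### A.1. The stationary model

Extend the HMM to all $i\in\mathbb Z$. It is ergodic and reversible. Let $bS_i$ be the likelihood ratio of $(X_j)_{j<i}$ for $\theta_i=1$ against $\theta_i=0$, and let $bS_i'$ be that of $(X_j)_{j>i}$. Put
$$U_i=S_iL_i,\qquad V_i=L_iS_i',\qquad Z_i=S_iL_iS_i',\qquad\Lambda=\log\{1/(ab)\}.$$
Bayes' formula gives $T_i:=P\{\theta_i=0\mid(X_j)_{j\in\mathbb Z}\}=1/(1+abZ_i)$ and
$$S_{i+1}=\psi(U_i),\qquad S'_{i-1}=\psi(V_i),\qquad\psi(u)=\frac{1+(1-b)u}{1-a+abu}.\tag{4}$$
The finite sample LIS is obtained by starting these recursions at $S_1=S_m'=1/b$. The function $g(y)=\log\psi(e^y)$ is strictly increasing, takes values in $[0,\Lambda]$ and has $\sup g'<1$.

Given $\theta_0$, the variables $S_0$, $L_0$ and $S_0'$ are independent. Let $\mu_j$ and $\lambda_j$ be the laws of $\log U_0$ and $\log S_0$ given $\theta_0=j$. They are also the conditional laws of $\log V_0$ and $\log S_0'$. Since $bU_0$ and $bS_0$ are likelihood ratios,
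$$\mu_1(dy)=be^y\mu_0(dy),\qquad\lambda_1(dy)=be^y\lambda_0(dy).\tag{5}$$

For the threshold rule $\delta_i^x=I(\log Z_i>x)$, define
$$q(x)=P(\delta_0^x=1\mid\theta_0=0),\qquad w(x)=P(\delta_0^x=0\mid\theta_0=1).$$
Its mFDR is $Q(x)=E(T_0\mid\delta_0^x=1)$, which is non-increasing in $x$ and satisfies
$$\frac{Q(x)}{1-Q(x)}=\frac{b\,q(x)}{a\{1-w(x)\}}.\tag{6}$$
Let $n(x)$, $n_0(x)$ and $n_1(x)$ be the probabilities that a run, a false run and a true run of $\delta^x$ start at a given site. We call such probabilities *rates*. By ergodicity, if $0<P(\delta_0^x=1)<1$ then $n(x)>0$ and all runs are finite.

Write $P_j$ and $E_j$ when the observations are independent with density $f_j$. Put $W_k=\xi_1+\dots+\xi_k$ and $\kappa(z)=\exp(-bz/K_1)$. Constants $C$ do not depend on the model, and inequalities are asserted for models sufficiently far along the sequence. Assumption 2 implies
$$b\Lambda=O(1),\qquad\Lambda=O\{\log(1/a)\},\qquad a\Lambda^2\to0,\qquad p=O(d).$$
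In particular, $\kappa$ is bounded away from 0 on $[0,\Lambda]$. We pass freely to subsequences of models, and so assume that $\tau\to\tau_*$.

The following lemmas are proved in Appendix B.

**Lemma 1.** Fix a model. Let $\widehat{\mathrm{LIS}}_i$ be the oracle values or, under assumption 4, the estimated values.

(a) $\sum_{i\leq m}|\widehat{\mathrm{LIS}}_i-T_i|=o_p(m)$, and $T_0$ has no atoms.

(b) If $k/m\to P(\delta_0^x=1)\in(0,1)$ in probability, then $\mathcal R_k$ differs from the rejection set of $\delta^x$ at $o_p(m)$ sites. For $\mathcal R_k$, the ratios $J/m$, $J_0/m$ and $J_1/m$ converge in probability to $n(x)$, $n_0(x)$ and $n_1(x)$.

(c) The LIS procedure satisfies the hypothesis of (b) for some $x=x_\alpha$ with $Q(x_\alpha)=\alpha$.

**Lemma 2.** Let $\omega$ stand for $\mu$ or $\lambda$.

(a) For all $z$, $\omega_0[z,z+1]\leq C(e^{-z}+a)$. Also $\omega_0(\Lambda,\infty)\leq a$, so $\omega_0(z,\infty)\leq C(e^{-z}+a\Lambda)$ for $z\geq0$.

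(b) Let $M\to\infty$. Uniformly in $z\in[M,\Lambda-M]$ and in intervals $I$ contained in a fixed bounded set,
$$\omega_0(z+I)=\kappa(z)\int_I\left(\frac{e^{-z-s}}{K_1}+\frac a{K_0}\right)ds+o(e^{-z}+a),\qquad\omega_1(z,\infty)=\kappa(z)+o(1).$$

(c) The law $\mu_0$ converges weakly to that of $\log U^*$, where $U^*=\sum_{k\geq1}e^{W_k}$ under $P_0$. This variable has no atoms, is unbounded and satisfies $E_0\log(1+1/U^*)=K_0$.

**Lemma 3.** If $x\to\infty$ and $ae^x=O(1)$, then
$$q(x)=\frac{\kappa(x)xe^{-x}}{K_1^2}+\frac{2a}{K_0}\int_x^\Lambda\kappa(y)\,dy+o(xe^{-x}),$$
and moreover $q(x)\asymp xe^{-x}$ and $w(x)\sim\Gamma(bx/K_1)$. If we assume only that $x\leq\Lambda+O(1)$, then $w(x)\leq\Gamma(\tau)+o(1)$.

**Lemma 4.** If $x\to\infty$, then $n_0(x)\leq Ce^{-x}+o(a)$. If also $ae^x=O(1)$, then
$$n(x)\sim\pi_0\kappa(x)\left(e^{-x}/K_1+a\right).$$

**Lemma 5.**

(a) For every $x$, $n_0(x)\leq e^{\Lambda-x}n(x)$ and $n_1(x)\leq\pi_0a+e^{x-\Lambda}n(x)$.

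(b) Let $\log(1/a)-O(1)\leq x\leq x'\leq\Lambda+O(1)$. The runs of $\delta^x$ that contain a non-null site with $\log Z_i>x'$ have rate at least $\pi_0a\{e^{-\tau}-o(1)\}$.

(c) If $x=\log(1/a)+O(1)$, then $n_1(x)\sim\pi_0ae^{-\tau}$.

We record one consequence of lemma 2(c). By (4), $Z_0=U_0\psi(V_1)$ and $Z_1=\psi(U_0)V_1$. Given $\theta_0=0$, the pair $(U_0,V_1)$ converges in law to two independent copies of $U^*$. Hence, given $\theta_0=0$,
$$(Z_0,Z_1)\Rightarrow(Z_0^*,Z_1^*),\qquad Z_i^*=\sum_{s\leq i\leq t}L_s\cdots L_t\ \text{ under }P_0.\tag{7}$$
The process $Z^*$ is stationary and ergodic, and $Z_0^*$ is positive, atomless and unbounded.

### A.2. Proof of theorem 1

Lemma 1 and bounded convergence give the limits in $m$, with $\rho=n_0(x_\alpha)/n(x_\alpha)$. We may assume that $\nu\to\nu_*\in[0,\infty]$.

For a constant $c>0$ put $x(c)=\log\{1/(cK_1a)\}$. On $[x(c),\Lambda]$ we have $\kappa=e^{-\tau}+o(1)$, because $b\log(1/b)\to0$. Lemma 3 gives
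$$q\{x(c)\}=ae^{-\tau}\{cd+p+o(d)\},\qquad1-w\{x(c)\}=(1+\tau)e^{-\tau}+o(1).$$
By (6),
$$\frac{Q\{x(c)\}}{1-Q\{x(c)\}}=\frac{cd+p+o(d)}{\ell+d}.\tag{8}$$
Compare this with (2) and use the monotonicity of $Q$. Eventually $x_\alpha<x(c)$ if $c<\nu_*$, and $x_\alpha>x(c)$ if $c>\nu_*$. Writing $x=x_\alpha$, we obtain
$$e^{-x}/(K_1a)\to\nu_*.\tag{9}$$

*Case 1: $0<\nu_*<\infty$.* Lemma 4 gives $n(x)\sim\pi_0ae^{-\tau}(1+\nu_*)$, and lemma 5(c) gives $n_1(x)\sim\pi_0ae^{-\tau}$. So $\rho\to\nu_*/(1+\nu_*)$.

*Case 2: $\nu_*=0$.* If $x-\Lambda\to\infty$, then $\rho\to0$ by lemma 5(a). If $x\leq\Lambda+O(1)$, then $n_0(x)=o(a)$ by lemma 4, while $n_1(x)/a$ is bounded away from 0 by lemma 5(b). Again $\rho\to0$.

*Case 3: $\nu_*=\infty$.* Here $e^{x-\Lambda}\to0$, so by lemma 5(a) it suffices to show that $n(x)/a\to\infty$. If $x\to\infty$, this follows from lemma 4. Otherwise we may assume that $x$ is bounded above. By (6) and assumption 3,
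$$q(x)\leq\frac{\alpha\pi_1}{(1-\alpha)\pi_0}\leq1-\eta_0.\tag{10}$$
By (7), $x$ is then bounded below too, and we may assume that $x\to x_*$. We have $0<P_0(\log Z_0^*>x_*)<1$, so ergodicity gives $P_0(\log Z_0^*\leq x_*<\log Z_1^*)>0$. By (7) again, $n(x)$ is bounded away from 0. □

### A.3. Proof of corollary 1

For fixed $\alpha$ we have $\nu\sim\alpha(1+\tau)/\{(1-\alpha)\tau\}$, since $p/\ell\to0$. This gives the formula for $\rho$. If $\tau_*>0$, the power follows from (9) and lemma 3. If $\tau_*=0$, then $w(x_\alpha)\leq w\{x(1)\}\to0$. In part (b), $d\sim\log\ell/K_1$, and hence $\nu\to K_1(\gamma-2/K_0)_+$. □

### A.4. Proof of theorem 2

(a) Fix $\eta\in(0,1/4)$ and put
$$h=\lfloor r^{\eta-1}\rfloor,\qquad\Theta=r^{2\eta-1},\qquad k=\lfloor(1-3\eta)\log(1/r)/K_1\rfloor.$$
Divide $\{1,\ldots,m\}$ into blocks of length $h$, leaving fewer than $h$ sites over. For a block $B$, let $G_B$ be the event that all its sites are null and none is rejected. With $L_I=\prod_{i\in I}L_i$, define
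$$H_B=\sum_I|I|\,ab(1-b)^{|I|-1}L_I\,\mathbf 1\{L_I\leq\Theta\}.$$
The sum is over the intervals $I$ of length at most $k$ that lie in $B$ together with their two neighbours.

Suppose that $\theta$ vanishes on $B$, and change it to 1 on such an $I$. The joint density of states and data is multiplied by
$$ab(1-b)^{|I|-1}(1-a)^{-|I|-1}L_I.$$
Different intervals give different configurations. If nothing in $B$ is rejected, the new configuration has $|I|$ missed cases in $B$. Therefore
$$E(N_{01})\geq\sum_BE(H_B;G_B).\tag{11}$$

Given that $\theta$ vanishes on $B$, the observations in $B$ have law $P_0$. By a change of measure,
$$E_0H_B=\sum_{j=1}^k(h-j-1)\,j\,ab(1-b)^{j-1}P_1(W_j\leq\log\Theta).$$
The probabilities tend to 1 uniformly in $j\leq k$, by the strong law of large numbers. Since $k=o(h)$ and $bk$ is bounded,
$$E_0H_B\sim h(a/b)\Gamma(bk)\asymp habk^2.$$
Each term of $H_B$ lies in $[0,abk\Theta]$ and is independent of every term whose interval is disjoint from its own. Each interval meets at most $2k^2$ intervals of the sum. Thus $\mathrm{var}_0(H_B)\leq2abk^3\Theta\,E_0H_B$. Chebyshev's inequality gives
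$$P_0\{H_B<(1-\eta)E_0H_B\}=O(k\Theta/h)=o(1),$$
and so
$$E(H_B;G_B)\geq(1-\eta)E_0H_B\,\{P(G_B)-o(1)\}.\tag{12}$$

If a block contains a null site that is not rejected, then either $G_B$ occurs, or the states or the decisions change within the block. Hence
$$h\sum_BP(G_B)\geq E(N_{00})-2h\{am+E(J)\}-h.\tag{13}$$
Here $ha\leq hr\to0$. Also, $\alpha$-validity gives
$$\liminf_mE(N_{00})/m\geq\pi_0-\alpha\pi_1/(1-\alpha)\geq\eta_0.$$
Combining (11)–(13),
$$\liminf_m\frac{E(N_{01})}{E(N_{00})}\geq\{1-\eta-o(1)\}\frac ab\Gamma(bk)\geq\{(1-\eta)(1-3\eta)^2-o(1)\}\Psi(r).$$
The ratio on the left is $\mathrm{mFNR}/(1-\mathrm{mFNR})$, and $\Psi(r)=O(ab\Lambda^2)\to0$. Letting $\eta\to0$ proves (a).

(b) Reject when $\mathrm{LIS}_i<(1+e^{x-\Lambda})^{-1}$, where $e^{-x}=K_1r/4$. By lemma 1 this rule has the limiting rates of $\delta^x$. Lemma 4 gives $n(x)\leq\{3/4+o(1)\}r$. By lemma 3 the limiting mFNR is
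$$\frac{\pi_1w(x)}{\pi_1w(x)+\pi_0\{1-q(x)\}}\sim\frac ab\Gamma(bx/K_1),\tag{14}$$
which is asymptotic to $\Psi(r)$. Relation (14) holds whenever $x\to\infty$ and $ae^x=O(1)$. The bound on mFDR follows from (6) and lemma 3. □

### A.5. Proof of theorem 3

The first non-null site of a true run either begins a cluster or follows a missed non-null site. Hence
$$E(J_1)\leq1+am+E(N_{01}).\tag{15}$$
There is nothing to prove for models in which $\liminf_m\mathrm{mFNR}\geq\Psi(a)$. In the others, take a subsequence of $m$ that attains the lower limit. Along it, eventually
$$E(N_{01})/m\leq\Psi(a)\leq ad\tau/2.$$
By (15) and the constraint on mRFDR,
$$\limsup_mE(J)/m\leq r:=a(1+d\tau/2)/(1-\beta).$$
Now $a\leq r\to0$ and $\log(1/r)\sim\log(1/a)$, so $\Psi(r)\sim\Psi(a)$. Apply theorem 2(a). □

### A.6. Proof of corollary 2

For fixed $\alpha$, $\nu$ is bounded away from 0. By (9), $x_\alpha\leq\log(1/a)+O(1)$, so the power is bounded away from 0. Then (6) gives $q(x_\alpha)\asymp a/b$.

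(a) By (10), $q(x_\alpha)$ is bounded away from both 0 and 1. By (7), $x_\alpha$ is bounded. The posterior odds of $\theta_0=1$ are $abZ_0$, so the limit of $\mathrm{mFNR}/(1-\mathrm{mFNR})$ is
$$ab\,E(Z_0\mid\log Z_0\leq x_\alpha,\ \theta_0=0)\asymp ab.$$

The first implication follows from theorem 3, since $\beta<1$ is arbitrary. For the second, suppose that $\liminf_mE(J)/m\to0$ along some sequence of models. Theorem 2(a), with $r$ the maximum of this lower limit and $a$, gives $\limsup_m\mathrm{mFNR}/(ab)\to\infty$. This contradicts the hypothesis. So $\liminf_mE(J)/m$ is bounded away from 0, whereas $\limsup_mE(J_1)/m=O(1/\ell)$ by (15).

(b) Now $q(x_\alpha)\to0$, so $x_\alpha\to\infty$ by (7). Lemma 3 gives $x_\alpha e^{-x_\alpha}\asymp\pi_1$, and hence $x_\alpha\sim\log(1/\pi_1)$. Apply (14). □

### A.7. Proof of theorem 4

Given the data, a run $I$ is false with probability at most $\min_{i\in I}\mathrm{LIS}_i$. Thus (3) gives
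$$E(N_{10}\mid X_1,\ldots,X_m)\leq\alpha R,\qquad E(J_0\mid X_1,\ldots,X_m)\leq\beta J.$$
Both $R$ and $J$ are functions of the data. Take expectations, with and without dividing by them. □

### A.8. Proof of theorem 5

Choose constants $c,M>0$ such that $c<\alpha/(1-\alpha)$ and $c/(1+c)+e^{-M}<\beta$. Let $x=x(c)$. By (8), eventually $Q(x)<\alpha$.

Lemma 4 gives $n(x)\sim\pi_0ae^{-\tau}(1+c)$. By lemma 5(b) with $x'=\Lambda+M$, a fraction at least $1/(1+c)-o(1)$ of the runs of $\delta^x$ contain a site with $T_i<e^{-M}$. So the average over runs of $\min T_i$ is eventually less than $\beta$. Fix a model in which both strict inequalities hold.

Let $\hat k$ be the number of rejections of RLIS, and let $k_0=\lfloor mP(\delta_0^x=1)\rfloor$. Changing one decision changes the sum of the run minima by at most 2. Replacing $T_i$ by $\widehat{\mathrm{LIS}}_i$ changes it by at most $\sum_i|\widehat{\mathrm{LIS}}_i-T_i|$. By lemma 1 and the ergodic theorem, $k_0$ satisfies both inequalities in (3) with probability tending to 1, and then $\hat k\geq k_0$. Also, $\hat k$ is at most the number of rejections of LIS. Hence $\hat k/m$ lies in a compact subset of $(0,1)$ with probability tending to 1.

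Let $\phi$ be the left-hand side of (14), so that $\phi\sim\Psi(a)$. The average of $1-\widehat{\mathrm{LIS}}_i$ outside $\mathcal R_k$ is non-increasing in $k$, and at $k=k_0$ it converges in probability to $\phi$. By lemma 1(a),
$$E(N_{01})=E\sum_{i\notin\mathcal R_{\hat k}}(1-T_i)\leq\phi\,E(m-\hat k)+o(m).$$
Thus $\limsup_m\mathrm{mFNR}\leq\phi$.

For the data-driven version, the conditional expectations of $N_{10}$ and $J_0$ given $(X_i)_{i\in\mathbb Z}$ are at most $\alpha R+o_p(m)$ and $\beta J+o_p(m)$. It remains to check that $R/m$ and $J/m$ stay away from 0. We have shown this for $R=\hat k$. By lemma 1(b), $|\mathcal C_{\lfloor vm\rfloor}|/m$ has a positive limit for each $v\in(0,1)$. Since $|\mathcal C_k|$ changes by at most 1 when $k$ does, the convergence is uniform in $v$ and the limit is continuous. This proves the claim for $J$. □

## Appendix B: Proofs of other results

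### B.1. Proof of lemma 1

(a) Let $e_i$ be the absolute difference between the computed and the stationary values of $\log S_i$. By (4),
$$e_{i+1}\leq(\sup g')\,e_i+\max(1,\Lambda)\min(1,|\hat\xi_i-\xi_i|)+\sup|\hat g-g|.$$
The last term tends to 0 in probability, and $e_1=O_p(1)$. Summing gives $\sum_ie_i=o_p(m)$. The same holds for the backward errors $e_i'$, and
$$|\widehat{\mathrm{LIS}}_i-T_i|\leq e_i+e_i'+\min(1,|\hat\xi_i-\xi_i|).$$
Given $\theta_0$, the atomless variable $L_0$ is independent of $S_0S_0'$. So $T_0$ has no atoms.

(b) By (a) and the ergodic theorem, the set $\{i:\widehat{\mathrm{LIS}}_i<(1+e^{x-\Lambda})^{-1}\}$ differs from the rejection set of $\delta^x$ at $o_p(m)$ sites. It is nested with $\mathcal R_k$ and has size $k+o_p(m)$. This proves the first claim. Changing one decision changes each run count by at most 2, so the ergodic theorem gives the second.

(c) Let $F^{-1}$ be the quantile function of $T_0$. It is strictly increasing, and $F^{-1}(0+)=0$ because $Z_0\geq L_0$ is unbounded. The function $s(v)=\int_0^v\{F^{-1}(u)-\alpha\}\,du$ is strictly convex, with $s(0)=0$, $s'(0+)=-\alpha$ and $s(1)=\pi_0-\alpha>0$. It therefore changes sign at a single point $v_\alpha\in(0,1)$. By (a) and the ergodic theorem,
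$$\max_k\left|\frac1m\sum_{i\in\mathcal R_k}(\widehat{\mathrm{LIS}}_i-\alpha)-s(k/m)\right|\to0$$
in probability. Hence the $k$ selected by (1) satisfies $k/m\to v_\alpha$. Choose $x_\alpha$ with $P(\delta_0^{x_\alpha}=1)=v_\alpha$. Then $s(v_\alpha)=0$ means that $Q(x_\alpha)=\alpha$. □

### B.2. Proof of lemma 2

The argument is in the spirit of the implicit renewal theory of Goldie (1991). Recursions of the type (4) also arise for disordered Ising chains (Derrida and Hilhorst, 1983; Genovese *et al.*, 2017).

We use the renewal theorem on the line (Feller, 1971, section XI.9). Let a random walk $W_k$ have non-arithmetic steps with finite mean $K>0$, and let $v$ be continuous with compact support. Then $\sum_{k\geq1}E\,v(y+W_k)$ is bounded in $y$. It tends to $K^{-1}\int v$ as $y\to-\infty$ and to 0 as $y\to\infty$.

*An identity.* Let $\varphi$ be continuously differentiable with compact support. Put
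$$G(y)=\sum_{k\geq1}E_0\varphi(y+W_k),\qquad A(y)=e^{-y}G'(y),\qquad B(y)=G(y)-G'(y).$$
These functions do not depend on the model. A change of measure gives
$$A(y)=\sum_{k\geq1}E_1\{e^{-y-W_k}\varphi'(y+W_k)\}.$$
Apply the renewal theorem to $W_k$ under $P_1$ and to $-W_k$ under $P_0$. It shows that $G$, $A$ and $B$ are bounded, with
$$A(-\infty)=\frac1{K_1}\int e^{-s}\varphi(s)\,ds,\qquad B(\infty)=\frac1{K_0}\int\varphi(s)\,ds,\qquad A(\infty)=B(-\infty)=0.$$

Given $\theta_0=0$, we have $\log U_0=g(\log U_{-1})+\xi_0$, with independent summands. The conditional law of $\log U_{-1}$ is $(1-a)\mu_0+a\mu_1=(1-a+abe^y)\mu_0(dy)$. Since $E_0(\varphi+G)(y+\xi_0)=G(y)$,
$$\int\varphi(y-z)\,\mu_0(dy)=\int\left[(1-a+abe^y)G\{g(y)-z\}-G(y-z)\right]\mu_0(dy).$$
The bracket is the increment of $\Phi(u,v)=uG\{\log(v/u)-z\}$ from the point $(1,e^y)$ to the point $(1,e^y)+(1-be^y)(-a,1)$. Where $\log(v/u)=y'$, we have $\partial_u\Phi=B(y'-z)$ and $\partial_v\Phi=e^{-z}A(y'-z)$. Integrating along the segment and using (5) gives
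$$\int\varphi(y-z)\,\mu_0(dy)=\int\!\!\int_0^1\{e^{-z}A(y_t-z)-aB(y_t-z)\}\,dt\,(\mu_0-\mu_1)(dy),\tag{16}$$
where each $y_t$ lies between $y$ and $g(y)$.

*Part (a).* For $\mu_0$, take $\varphi\geq\mathbf 1_{[0,1]}$ in (16). The bound passes to $\lambda_0$, because for any fixed $t$
$$\lambda_0[z,z+1]\,P_0(|\xi_0|\leq t)\leq\mu_0[z-t,z+t+1].$$
By (5), $\omega_0(\Lambda,\infty)\leq e^{-\Lambda}/b=a$.

*Part (b).* We may assume that $M$ grows so slowly that $be^M\to0$. Note that $g(y)=y+o(1)$ when $y\to\infty$ and $\Lambda-y\to\infty$.

Fix $t_0>0$. By (a) and (5), the set $\{|y-z|\leq t_0\}$ has mass $o(1)$ under both $\mu_0$ and $\mu_1$. Since $g$ is increasing, $y_t\leq z-t_0+o(1)$ to the left of this set and $y_t\geq z+t_0-o(1)$ to the right. Take limits in (16) and then let $t_0\to\infty$. This gives
$$\int\varphi(y-z)\,\mu_0(dy)=\Delta(z)\int\varphi(s)\left(\frac{e^{-z-s}}{K_1}+\frac a{K_0}\right)ds+o(e^{-z}+a)\tag{17}$$
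uniformly in $z\in[M,\Lambda-M]$, where $\Delta(z)=(\mu_1-\mu_0)(z,\infty)$. By approximation from above and below, (17) extends to a continuous function times the indicator of an interval, uniformly over intervals in a bounded set.

Put $H(z)=\mu_1(z,\infty)$. By (a), $\Delta(z)=H(z)+o(1)$. Taking $\varphi(s)=e^s\mathbf 1_{(0,1]}(s)$ in (17) and using (5),
$$H(z+1)=(1-b/K_1)H(z)+o(b)+O(e^{z-\Lambda}).$$
For $z_0\in[M,M+1]$ we have $1-H(z_0)\leq be^{z_0}\to0$. On iterating from $z_0$, the errors sum to $o(b\Lambda)+O(e^{-M})=o(1)$. Hence $H(z)=\kappa(z)+o(1)$, which proves (b) for $\mu$.

The laws $\lambda_0$ and $\lambda_1$ are the images under $g$ of $(1-a+e^{y-\Lambda})\mu_0(dy)$ and $b\mu_0+(1-b)\mu_1$. The function $g$ is increasing, and in the range considered $g(y)=y+o(1)$ and $e^{y-\Lambda}\to0$. So (b) holds for $\lambda$ too.

*Part (c).* The laws $\mu_0$ are tight, by (a) and because $\log U_0\geq\xi_0$. By (4), any limit in law $U$ of $U_0$ has the same law as $L_1(1+U)$, with $L_1$ independent of $U$ and distributed as under $P_0$. Since $W_k\to-\infty$, iteration identifies this law as that of $U^*$. It inherits from $L_1$ the absence of atoms and unboundedness. By (a) and the bound $\log U^*\geq\xi_1$, the variable $\log U^*$ is integrable. Taking expected logarithms in the fixed point equation gives $E_0\log(1+1/U^*)=K_0$. □

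### B.3. Proof of lemma 3

Put $Y=\log U_0$ and $Y'=\log S_0'$. Then $\log Z_0=Y+Y'$, $Y\geq\xi_0$ and $Y'\geq0$. Given $\theta_0=j$, the two are independent with laws $\mu_j$ and $\lambda_j$.

Suppose that $x\to\infty$ and $ae^x=O(1)$. Then
$$a\Lambda=O(xe^{-x}).\tag{18}$$
Indeed, $\Lambda=O(x)$ if $x\geq\frac12\log(1/a)$, and otherwise $ae^x\Lambda\leq a^{1/2}\Lambda\to0$.

Choose $M\to\infty$ with $M=o(x)$ and $2M\leq\Lambda-x$. By lemma 2 and (5), uniformly,
$$\omega_1[z,z+1]\leq Cb\quad(0\leq z\leq x),\qquad\omega_1[z,z+1]=b\left\{\frac{\kappa(z)}{K_1}+o(1)\right\}\quad(M\leq z\leq x-M).\tag{19}$$
The same holds for half-open intervals.

*The rate $q$.* Condition on $\theta_0=0$. Sum lemma 2(b) over unit intervals from $x$ to $\Lambda-M$, and use lemma 2(a) beyond. With (18), this gives
$$\omega_0(x,\infty)=\frac a{K_0}\int_x^\Lambda\kappa(y)\,dy+o(xe^{-x})=O(xe^{-x}).$$
Both $Y$ and $Y'$ exceed $x$ with probability $o(xe^{-x})$. One of them exceeds $x$ while their sum does not with probability at most
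$$\lambda_0(x,x+M]+\lambda_0(x,\infty)P_0(\xi_0<-M)=o(xe^{-x}).$$
So the event $\max(Y,Y')>x$ contributes the second term of the formula for $q$.

By (5), the remaining contribution is
$$\frac{e^{-x}}b\int_{[0,x]}e^{x-y}\mu_0(x-y,x]\,\lambda_1(dy).$$
The integrand is bounded, by lemma 2(a). Let $z=x-y\in[M,x-M]$, so that $a=o(e^{-z})$. For fixed $t$, apply lemma 2(b) on $(z,z+t]$ and bound the mass of $(z+t,x]$ by $Ce^{-z-t}$. Letting $t\to\infty$ shows that the integrand is $\kappa(x-y)/K_1+o(1)$ uniformly in this range. Since $\kappa(y)\kappa(x-y)=\kappa(x)$, (19) shows that the contribution is $\kappa(x)xe^{-x}/K_1^2+o(xe^{-x})$. This proves the formula. Together with (18), it gives $q(x)\asymp xe^{-x}$.

*The rate $w$.* Condition on $\theta_0=1$. Cover the triangle $\{y,y'\geq0,\ y+y'\leq x\}$ by unit squares. By (19), it has probability
$$\frac{b^2}{K_1^2}\int_0^xs\,\kappa(s)\,ds+o(b^2x^2)=\Gamma(bx/K_1)+o(b^2x^2).$$
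By (5), $\mu_1(-\infty,t]\leq be^t$. Hence the event $\{Y<0,\ Y+Y'\leq x\}$ has probability at most
$$b\lambda_1[0,x]+b^2e^x\lambda_0(x,\infty)=O(b^2x).$$
As $\Gamma(bx/K_1)\asymp b^2x^2$, we obtain $w(x)\sim\Gamma(bx/K_1)$.

Finally, assume only that $x\leq\Lambda+O(1)$, and use the second formula of lemma 2(b). If $\tau_*=0$, both $Y$ and $Y'$ exceed $2\Lambda/3$ with probability tending to 1, so $w(x)\to0$. If $\tau_*>0$, then $\min(bY/K_1,\tau_*)$ and $\min(bY'/K_1,\tau_*)$ converge in law to independent standard exponential variables truncated at $\tau_*$. On the event $Y+Y'\leq x$ their sum is at most $\tau_*+o(1)$. Hence $\limsup w(x)\leq\Gamma(\tau_*)$. □

### B.4. Proof of lemma 4

*Step 1: peaks.* Call $i$ a peak if $Z_{i-1}\leq Z_i\geq Z_{i+1}$. Since $\psi(u)/u$ is strictly decreasing, $Z_0\geq Z_1$ if and only if $U_0\geq V_1$. So at a peak at 0,
$$S_0'=\psi(V_1)\leq\psi(S_0L_0)\leq2(1+L_0)S_0.$$
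By symmetry, $|\log S_0-\log S_0'|\leq D:=\log\{2(1+L_0)\}$.

Condition on $\theta_0=0$ and on $\xi_0$. Sum the bound of lemma 2(a) over the unit squares that meet the set $\{(y,y')\in[0,\Lambda]^2:|y-y'|\leq D,\ y+y'>x-\xi_0\}$. The conditional probability of a peak at 0 with $\log Z_0>x$ is then at most
$$CD\left\{L_0e^{-x}+a\min\left(1,e^{(\xi_0+D-x)/2}\right)\right\}+Ca^2\Lambda^2.\tag{20}$$
Both $E_0D$ and $E_0(DL_0)=E_1D$ are finite. By dominated convergence, (20) has expectation at most $Ce^{-x}+o(a)$. The maximum of a false run is a peak at a null site. This proves the first assertion.

*Step 2: peaks near the threshold.* Assume from now on that $ae^x=O(1)$. Let $\mathcal E$ be an event determined by the data on which $\log Z_0\leq x+1$. On it $abZ_0=O(b)$, so
$$P(\mathcal E)=\pi_0\{1+O(b)\}P(\mathcal E\mid\theta_0=0).$$
We may therefore work given $\theta_0=0$.

For $\eta\in(0,1)$, let $P_\eta$ be the probability of a peak at 0 with $x<\log Z_0\leq x+\eta$. Fix $M>0$. By (20), the event $|\xi_0|>M$ contributes at most $Ce^{-x}E_1(D;|\xi_0|>M)+o(e^{-x})$.

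If $|\xi_0|\leq M$, both $\log S_0$ and $\log S_0'$ must lie within a constant $C_M$ of $x/2$. Given $\xi_0$ and the first of them, the second is confined to an interval of length $\eta$. By lemma 2(b), this has probability at most $C_M'\{\eta+o(1)\}e^{-x}$. Hence
$$\lim_{\eta\to0}\limsup e^xP_\eta=0.\tag{21}$$

*Step 3: upcrossings.* Let $Y$ and $Y'$ be as in Section B.3, and let $v\in[x,x+\eta]$. By (4), a run of $\delta^v$ starts at site 1 if and only if
$$g\{v-g(Y)\}<Y'\leq v-Y.\tag{22}$$
For fixed $M>0$ we consider three ranges of $Y$.

(i) If $|Y|\leq M$, the lower end in (22) is $v-\log(1+e^Y)+o(1)$. By lemma 2(b), the probability of (22) given $Y$ is, uniformly,
$$\kappa(x)\left\{\frac{e^{-v}}{K_1}+\frac a{K_0}\log(1+e^{-Y})\right\}+o(e^{-x}).$$
By lemma 2(c), this range contributes $\kappa(x)(e^{-v}/K_1+a)$, up to an error of at most $\{\varepsilon_M+o(1)\}e^{-x}$. Here $\varepsilon_M\to0$ as $M\to\infty$. Taking $v=x$ gives the required lower bound on $n(x)$.

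(ii) If $Y<-M$, the interval (22) lies in $(v-1,v+|Y|]$. By lemma 2(a), it has mass at most $Ce^{-x}(1+|Y|)$. Since $\xi_0\leq Y$, this range contributes at most $Ce^{-x}E_0(1+|\xi_0|;\xi_0<-M)$.

(iii) For $Y>M$ we average over $v$. On (22) we have $\psi(V_1)\leq e^{x+1}/U_0$, and so $ab\,\psi(V_1)=O(b)$. By (4) this forces $abV_1\leq1$ and $V_1\leq4\psi(V_1)$. It follows that $abV_1\leq1/U_0$, and therefore
$$\frac{Z_1}{Z_0}\leq\left\{1+\frac1{(1-b)U_0}\right\}\left(1+\frac{abV_1}{1-a}\right)\leq\exp(4e^{-Y}).$$
Thus the set of $v\in[x,x+\eta]$ satisfying (22) has length at most $4e^{-Y}$. It is empty unless $x-4\leq Y+Y'\leq x+1$, which given $Y$ has probability at most $C(e^{Y-x}+a)$. The contribution of this range, integrated over $v$, is hence at most $Ce^{-x}\mu_0(M,\infty)$. So there is a $v\in[x,x+\eta]$ at which the contribution is at most $C\eta^{-1}e^{-x}\{e^{-M}+o(1)\}$.

Every run of $\delta^x$ contains either a run of $\delta^v$ or a peak with $x<\log Z_i\leq x+\eta$. Thus $n(x)\leq n(v)+P_\eta$. Use the $v$ found in (iii). Take the limit along the models, then let $M\to\infty$, and finally let $\eta\to0$ using (21). This gives the matching upper bound. □

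### B.5. Proof of lemma 5

(a) At the first site of a run, $T_i\leq e^{\Lambda-x}$. This gives the bound on $n_0$. By considering the first non-null site of each true run, we obtain
$$n_1(x)\leq\pi_0a\,P(\delta_1^x=1\mid\theta_0=0,\theta_1=1)+P(\theta_0=1,\delta_0^x=0,\delta_1^x=1).\tag{23}$$
The last term is at most $e^{x-\Lambda}n(x)$, because $1-T_0\leq e^{x-\Lambda}$ when $\delta_0^x=0$.

(b) Clusters have rate $\pi_0a=\pi_1b$, and the length $N$ of a cluster is geometric with mean $1/b$. Let $\zeta$ be the fraction of clusters that contain a site with $\log Z_i>x'$. These clusters contain all the true rejections of $\delta^{x'}$. Hence, for any $\sigma>0$,
$$1-w(x')\leq\sigma\zeta+E(bN-\sigma)_+=\sigma\zeta+e^{-\sigma}+o(1).$$
By lemma 3,
$$\liminf\zeta\geq\{(1+\tau_*)e^{-\tau_*}-e^{-\sigma}\}/\sigma.$$
Take $\sigma=\tau_*$ if $\tau_*>0$, and let $\sigma\to0$ otherwise. In both cases $\zeta\geq e^{-\tau}-o(1)$.

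The gaps between clusters also have rate $\pi_0a$, and a fraction at most $\sigma$ of them are shorter than $\sigma/a$. Let $\zeta'$ be the fraction of gaps that $\delta^x$ rejects entirely. Then $q(x)\geq\sigma(\zeta'-\sigma)$. By lemma 3 and monotonicity, $q(x)\to0$. Hence $\zeta'\to0$.

In each cluster counted by $\zeta$, mark the first site with $\log Z_i>x'$. Two successive marks lie in the same run of $\delta^x$ only if the gap after the earlier cluster is rejected entirely. So the runs that contain a mark have rate at least $\pi_0a(\zeta-\zeta')$.

(c) The lower bound is (b). For the upper bound, condition on $\theta_0=0$ and $\theta_1=1$, and write $\log Z_1=g(\log U_0)+\log V_1$. The first term is tight by lemma 2(c), and the second has law $\mu_1$. By lemma 2(b), the conditional probability in (23) is at most $e^{-\tau}+o(1)$. By lemma 4, the last term in (23) is $O(ab)$. □
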